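\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pull}{\ensuremath{\mathcal{PULL}}}
\newcommand{\push}{\ensuremath{\mathcal{PUSH}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\on}{\mathsf{on}}
\newcommand{\off}{\mathsf{off}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\eps}{\varepsilon}

\title{Noisy rumor spreading in moving populations:\\ re-encounters and the special role of the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boczkowski, Feinerman, Korman and Natale showed that a rumor needs $\Omega(n)$ rounds to spread by noisy observations in a perfectly mixed population of $n$ agents. They suggested that some degree of structural stability is needed to do better. We quantify this degree for a single source among agents that perform independent symmetric random walks on a homogeneous set of sites. In each round, an agent receives only a noisy copy of the message of a random agent at its site.

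The relevant quantity is, up to a constant factor, the expected number of times that an agent observes a partner it has just met. As long as this number is below a small constant depending on the noise, no protocol succeeds. Once it exceeds a polylogarithm of $n$, a simple protocol succeeds, at the additional cost of the mixing time and a polylogarithmic factor.

For a lazy walk on the two-dimensional torus we find the exact exponent. With $\rho\ge1$ agents per site and any fixed positive noise matrix whose largest $\chi^2$-divergence between rows is $\chi>0$, the optimal time is
\[
n^{\min\{1,\;\max\{1/2,\;2\pi\rho/(\chi\ln n)\}\}+o(1)} .
\]
In every other fixed dimension, a sufficiently large constant density forces $\Omega(n)$ rounds. At such densities, the plane is the only dimension in which a noisy rumor can spread in sublinear time.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

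Suppose that one member of a large group knows a bit, and that individuals communicate only by looking at each other. If the group is perfectly mixed and observations are reliable, everybody learns the bit in logarithmic time \cite{KSSV}. Boczkowski, Feinerman, Korman and Natale \cite{BFKN} proved that the time becomes linear in the size of the group as soon as every message can be mistaken for every other one. They drew the conclusion that an efficient system needs either a noise-free component in its communication or some structural stability.

The second alternative was left qualitative. The lower bound of \cite{BFKN}, and the later work that matched it \cite{CGN,DKNV}, assume that partners are resampled from the whole population in every round. At the other extreme, fixed links allow noise to be removed by repetition. The groups that motivate the question lie in between. Ants walk on a surface and fish swim in a volume. They keep no links, but two individuals that have just met are more likely than two strangers to meet again. Is this enough stability?

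We show that the answer depends on how often partners meet again, and that for agents diffusing in space it depends on the dimension.

\subsection{The problem}

We describe the setting briefly here and give the details in Section~\ref{sec:model}.

There are $n$ agents and $m$ sites, and the \emph{density} $\rho=n/m$ is at least $1$. The agents perform independent stationary random walks with a symmetric transition matrix $p$. We assume that the return probabilities $p_t(x,x)$ do not depend on $x$, as is the case on any vertex-transitive graph. One agent, the \emph{source}, knows the correct opinion in $\{0,1\}$. In each round every agent displays a symbol, and receives a noisy copy of the symbol of a uniformly random agent at its own site. It receives nothing else. For $m=1$ this is the noisy parallel-\pull{} model with anonymous observations.

The noise is given by a stochastic matrix $P$ whose entries are all at least some $\delta>0$. It enters our results through the number
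\[
\chi=\max_{a,b}\ \sum_y \frac{(P_{a,y}-P_{b,y})^2}{P_{b,y}}\ \le\ \frac{4(1-2\delta)^2}{\delta}.
\]

\begin{definition}[The re-encounter number]
Let $g(t)=p_{2t}(x,x)$ be the probability that two agents that share a site also share one $t$ rounds later. Set
\[
G(T)=\sum_{t=0}^T g(t),\qquad M(T)=\frac{G(T)}{\rho},\qquad \tau(y)=\min\{T: M(T)\ge y\}.
\]
\end{definition}

An agent observes a given companion at its site with probability $\Theta(1/\rho)$. So $M(T)$ is, up to a constant factor, the expected number of times that an agent observes its present partner during the next $T$ rounds.

A protocol \emph{converges} if one specified non-source agent is correct with probability at least $2/3$. It \emph{completes} if all agents are correct with probability at least $1-1/n$. Our lower bounds rule out convergence, and our protocols complete.

\subsection{Our contributions}

\subsubsection{General mobility}

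\begin{theorem}\label{thm:lower}
For every mobility and noise matrix as above, no protocol converges within $T$ rounds if $\chi M(T)\le 1/4000$. This holds even if the non-source agents know their own and each other's trajectories and share all their observations.
\end{theorem}

For $m=1$ we have $M(T)=(T+1)/n$, and we recover the single-source bound $\Omega(n\delta/(1-2\delta)^2)$ of \cite{BFKN}. The next theorem is a converse. Here $\tmix$ is the mixing time of one walk.

\begin{theorem}\label{thm:upper}
Fix a noise matrix with $\chi>0$. For large $n$ and every mobility as above, there is a protocol for anonymous agents, unaware of their positions, that completes in
$O\big((\tau(\ln^{30}n)+\tmix)\ln^{28}n\big)$ rounds.
\end{theorem}

As an example, think of the sites as groups, and let each agent move to a uniformly random group with probability $1/D$ per round. Then $M(T)=\Theta(\min\{T,D\}/\rho+T/n)$ and $\tmix=O(D)$. If $D\le\rho/(8000\chi)$, spreading takes $\Omega(n)$ rounds. If $D=\rho\ln^{31}n$, it takes $\rho\cdot\mathrm{polylog}\,n$ rounds. Up to polylogarithmic factors, the stability needed is that an individual stays in a group for as many rounds as the group has members.

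\subsubsection{A separation between dimensions}

The two theorems leave a gap when $M$ lingers between a constant and a polylogarithm. This is what happens in the plane, where $M$ grows logarithmically. Our main result determines the exponent in this case. On the torus $\mathbb Z_N^d$, let each coordinate of each agent change independently by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

\begin{theorem}\label{thm:torus}
Fix $d$ and a noise matrix with $\chi>0$, and consider this walk at density $\rho\ge1$.
\begin{enumerate}
\item For $d=1$, convergence requires $\Omega(n/\rho)$ rounds.
\item For $d=2$, let
\[
\alpha=\frac{2\pi\rho}{\chi\ln n},\qquad \alpha^*=\min\{1,\max\{1/2,\alpha\}\}.
\]
For every $\eps>0$ and all large $n$, no protocol converges within $n^{\alpha^*-\eps}$ rounds. Some protocol for anonymous agents, unaware of their positions, completes within $n^{\alpha^*+\eps}$ rounds.
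\item For $d\ge3$ there is a constant $C_d$ such that convergence requires $\Omega(n)$ rounds whenever $\rho\ge C_d\chi$. Some protocol completes in $n\cdot\mathrm{polylog}\,n$ rounds.
\end{enumerate}
\end{theorem}

Consider a sufficiently large constant density. The line is slow because it is long. Dimensions three and higher are slow because partners drift apart: although the diameter is $O(n^{1/d})$, the population does no better than a perfectly mixed one. In the plane the time is $n^{1/2+o(1)}$, essentially the diameter, for every fixed level of noise. This persists up to density $\frac{\chi}{4\pi}\ln n$, and the advantage is gone at twice that density.

\subsubsection{Techniques and scope}

For the lower bounds we delete the source and ask whether the others could notice. A second moment computation bounds this by the overlap of two independent trajectories of the source, whatever adaptive strategy is used. The remaining work is to control sparsely occupied sites, at which the source is conspicuous.

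The planar protocol is the main construction. Each agent multiplies its observations by a weight, which measures the earlier evidence that the source is nearby. The weights are themselves sums of weighted observations, collected over logarithmically many time scales. Each level of this recursion multiplies the signal-to-noise ratio by roughly $\chi M(T)$, which explains the threshold. The obstacle is that the agents must evaluate these sums through the noisy channel, without knowing where they are. We let a sparse random set of agents act as relays. Their own diffusion applies the heat kernel that the sums require, and the noise added in transit turns out to be negligible.

We treat one source and synchronized agents. We do not determine the time for $d\ge3$ when $\rho<C_d\chi$. The planar protocol shows what is possible asymptotically, and is not proposed as a model of animal behavior.

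\subsection{Related work}

For uniform noisy \pull, Clementi et al.\ \cite{CGN} showed that $\Theta(n\log n)$ rounds are necessary and sufficient for high-probability broadcast under constant binary noise. D'Archivio, Korman, Natale and Vacus \cite{DKNV} gave nearly optimal protocols for larger samples and several sources. Both papers let the agents listen against a silent background and then amplify, and we borrow this idea. In noisy \push, logarithmic time is possible \cite{FHK,FN}.

Noiseless spreading among random walkers is well studied \cite{KS,PPPU,LLMSW}. Musco, Su and Lynch \cite{MSL} used re-collision probabilities to analyze density estimation by ants. In their problem repeated meetings are a nuisance, whereas here they are the resource.

A central observer who looks for a walker in independent noise faces a directed polymer problem \cite{ACHZ,CZ,KL,MN}. We take two ideas from that area. The first is the second moment bound through the overlap of two paths \cite{Bol,ACHZ}. The second is the multilinear statistic with heat kernel coefficients, which Berger and Lacoin \cite{BL} used to find the sharp high-temperature asymptotics of the polymer in dimension $1+2$. Our weights are a distributed version of their statistic, and our constant $2\pi$ has the same origin as their constant $\pi$. In those works all the data, with its coordinates, is available in one place, and there is no communication problem.

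\section{Formal description of the model}\label{sec:model}

\subsection{Mobility and observations}

The position of agent $u$ in round $t$ is $X_u(t)$, the position of the source is $S_t$, and $k_t(x)$ is the number of agents at site $x$. The trajectories are independent and start from uniform sites. The correct opinion is an independent fair bit.

In round $t\ge1$ each agent displays a symbol from a finite alphabet, chosen as a function of its past observations and its coins. Each agent then samples one of the agents at its site uniformly, possibly itself. If the sampled agent displays $a$, the observer receives $y$ with probability $P_{a,y}$. All samples and all noise are independent.

The observer learns neither the identity of the sampled agent nor the number of agents at the site. (Visible identities are listed among the permissive assumptions of \cite{BFKN}. The observations in the hypothesis test analyzed there are symbols only, and this is the convention we follow.)

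Our protocols use the parameters $n,p,P$, the round number and private coins. Each agent is either \emph{alarmed} or not, and alarms are permanent. Initially only the source can be alarmed, and it is alarmed exactly when the correct opinion is $1$. An agent's opinion is $1$ if and only if it is alarmed.

\subsection{Scores and readings}

Let $(a,b)=(\on,\off)$ attain the maximum in the definition of $\chi$. The \emph{score} of a received symbol $y$ is
\[
\xi=P_{\on,y}/P_{\off,y}-1.
\]
It is bounded by $1/\delta$. If $\off$ was displayed, it has mean $0$ and variance $\chi$. If $\on$ was displayed, it has mean $\chi$ and is stochastically larger.

To \emph{display a number} $z$, an agent clips it to $[-1,1]$ and shows $\on$ with probability $(1+z)/2$ and $\off$ otherwise, using a fresh coin in each round. The observer's \emph{reading} is $2\xi/\chi-1$. A reading equals the average of the clipped numbers at the site plus a bounded \emph{reading error}. Given the trajectories and the past, these errors have mean zero and are independent across sites.

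\subsection{Probabilistic tools}

Write $\lambda=\ln n$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $e^{-\Omega(\lambda^2)}$. We take union bounds over polynomially many such events without comment. We also use the \emph{reverse Markov inequality}: if $0\le Y\le b$, then $\Pr(Y\ge \E Y/2)\ge \E Y/(2b)$.

The function $g$ is non-increasing and at least $1/m$, so $\tau(y)\le ny$. The function $p^*_t=\max_{x,y}p_t(x,y)$ is non-increasing, and $p^*_{2t}=g(t)$ by Cauchy--Schwarz. Hence $\sum_{t=0}^Tp_t^*\le 2G(T)$.

\begin{lemma}\label{lem:meet}
Consider points $(t_i,x_i)$ with distinct times in an interval of length $T$, and let
\[
H=\max_i\sum_{j:\,t_j\ge t_i}p_{t_j-t_i}(x_i,x_j)\le 2G(T).
\]
For independent walks $v$ with arbitrary initial laws, let $Y_v$ be the number of these points visited by $v$, and let $\mu=\sum_v\E Y_v$. Then $Y_v\le G(T)\lambda^2$ w.o.p., and
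\[
\Pr\Big(\sum_vY_v\le(1-\eps)\mu\Big)\le e^{-\eps^2\mu/(4H)}.
\]
\end{lemma}

\begin{proof}
From any visit on, the expected number of visits is at most $H$. The Markov property gives $\Pr(Y_v\ge j\lceil 2H\rceil)\le2^{-j}$ and $\E Y_v^2\le 2H\,\E Y_v$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\E e^{-s\sum Y_v}\le e^{-s\mu+s^2H\mu}$. Take $s=\eps/(2H)$.
\end{proof}

We use Freedman's inequality \cite{Fre} in the following form. If martingale differences $D_j$ have total conditional variance at most $V$, then
\begin{equation}\label{eq:freedman}
\Pr\Big(\sum_jD_j>\lambda\sqrt V+\lambda^2b\Big)\le e^{-\Omega(\lambda^2)}+\Pr\big(\max_jD_j>b\big).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $F$ be a function of a collection of trajectories, such that adding a trajectory $X$ changes $F$ by at most $Y(X)\le n^{O(1)}$. Evaluate $F$ on at most $n$ independent trajectories $X_v$. Suppose that $Y(X_v)\le b$ w.o.p., where $b\ge n^{-O(1)}$, and that $\sum_v\E Y(X_v)\le\mu$. Then $|F-\E F|=O(\lambda\sqrt{b\mu}+\lambda^2b)$ w.o.p.
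\end{lemma}

\begin{proof}
Discard the trajectories with $Y>b$. This leaves $F$ unchanged w.o.p.\ and changes $\E F$ by $o(b)$. Reveal the trajectories one at a time. Comparing with the value of $F$ when $X_v$ is omitted, the $v$th increment of the Doob martingale is at most $2b$ in absolute value and has conditional variance at most $b\,\E Y(X_v)$. Apply \eqref{eq:freedman}.
\end{proof}

On the torus, distances are in the maximum norm. We need some standard estimates, which follow from the binomial law of each coordinate and from the Fourier expansion of $p_t$. We have $\tmix=O(N^2)$ and
\begin{equation}\label{eq:green}
G(T)=\frac{\ln T}{2\pi}+O(1+T/m)\quad(d=2),\qquad G(T)=O(1+T/m)\quad(d\ge3).
\end{equation}
For $d=2$ and $1\le t\le m$,
\begin{equation}\label{eq:heat}
p_t^*=O(1/t),\quad |p_t(x,y)-p_t(x,y')|=O\big(|y-y'|\,t^{-3/2}\big),\quad |p_{t+1}(x,y)-p_t(x,y)|=O(t^{-2}).
\end{equation}
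If moreover $t\to\infty$ and $t=o(m)$, then $g(t)=(1+o(1))/(2\pi t)$, and $p_t(x,y)=\Omega(1/t)$ whenever $|x-y|=O(\sqrt t)$. Finally, w.o.p.\ a walk moves at most $\lambda\sqrt r$ in $r$ rounds.

\section{The lower bounds}\label{sec:lower}

We first reduce the problem to an estimate on the occupancy of sites. We then prove this estimate in general, and with the sharp constant in the plane.

\subsection{Deleting the source}

Let $\omega$ denote the trajectories of the non-source agents, and let $j_t(x)$ be the number of these agents at $x$ in round $t$.

\begin{lemma}\label{lem:second}
Let $\mathcal G$ be an event determined by $\omega$, and let $\zeta\ge0$ satisfy $\zeta G(T)<1$. Suppose that for every $r\ge0$ and any $r$ points $(t_i,x_i)$ of a possible trajectory, with distinct times in $[1,T]$,
\begin{equation}\label{eq:hyp}
\E\Big[\one_{\mathcal G}\exp\Big(\sum_{i=1}^r\frac{\chi}{j_{t_i}(x_i)+1}\Big)\Big]\le(1+\zeta)^r .
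\end{equation}
Then any guess based on $\omega$, and on the coins and first $T$ observations of all non-source agents, is correct with probability at most
\[
\frac12+\frac12\Pr(\mathcal G^c)+\frac12\sqrt{\Pr(\mathcal G^c)+\frac{\zeta T/m}{1-\zeta G(T)}}.
\]
\end{lemma}

\begin{proof}
Fix $\omega$ and the coins of the non-source agents, and call the list of their observations the transcript. Their messages in round $t$ are functions of the earlier transcript. Let $\mathbb P_\eta$ be the law of the transcript when the correct opinion is $\eta$. Let $\mathbb Q$ be its law when the same agents run the same protocol with the source deleted. Under $\mathbb Q$, given the past, the observations of round $t$ are independent. Those made at $x$ have a law $Q_{t,x}$ that is a mixture of rows of $P$.

Let $\psi$ consist of the trajectory $S$, the source's coins, and independent random seeds that generate the source's own observations. Given $\psi$ and $\eta$, the source's message $a_t$ is also a function of the earlier transcript. Put $j=j_t(S_t)$ and $Q=Q_{t,S_t}$. An observer at $S_t$ receives a sample from $(jQ+P_{a_t,\cdot})/(j+1)$, and other observers are unaffected. The likelihood ratio given $\psi$ is therefore
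\[
\Lambda_\psi=\prod_{t\le T}\ \prod_{u\text{ at }S_t}\Big(1+\frac{f_t(y_{u,t})}{j_t(S_t)+1}\Big),\qquad f_t(y)=\frac{P_{a_t,y}}{Q_{t,S_t}(y)}-1,
\]
where $u$ ranges over non-source agents and $y_{u,t}$ is the observation of $u$. Under $Q$, the function $f_t$ has mean zero. Its second moment is at most $\chi$, by convexity of the $\chi^2$-divergence.

Take an independent copy $\psi'$, and consider the factor of $\Lambda_\psi\Lambda_{\psi'}$ that belongs to round $t$. Its conditional $\mathbb Q$-expectation is $1$ if $S_t\ne S'_t$. Otherwise, by Cauchy--Schwarz, it is at most $(1+\chi/(j+1)^2)^j\le e^{\chi/(j+1)}$. Hence
\[
1+\chi^2(\mathbb P_\eta\|\mathbb Q)=\E_{\psi,\psi'}\E_{\mathbb Q}[\Lambda_\psi\Lambda_{\psi'}]\le\E_{S,S'}\exp\Big(\sum_{t\le T:\,S_t=S_t'}\frac{\chi}{j_t(S_t)+1}\Big).
\]
Multiply by $\one_{\mathcal G}$ and average over $\omega$. By \eqref{eq:hyp}, the right side becomes at most
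\[
\E\prod_{t\le T}\big(1+\zeta\one[S_t=S'_t]\big)
=1+\sum_{r\ge1}\frac{\zeta^r}{m}\sum_{t_1<\dots<t_r}\prod_{i<r}g(t_{i+1}-t_i)
\le1+\frac{\zeta T/m}{1-\zeta G(T)} .
\]
A guess is correct with probability at most $\frac12+\frac12TV(\mathbb P_0,\mathbb P_1)$, and $TV(\mathbb P_\eta,\mathbb Q)\le\frac12\sqrt{\chi^2(\mathbb P_\eta\|\mathbb Q)}$. The triangle inequality and Jensen's inequality finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Let $D=\lceil2G(T)\rceil\le3G(T)$. Call a set of points \emph{separated} if their times differ pairwise by at least $D$. For such a set, monotonicity of $p_t^*$ gives $H\le1+2G(T)/D\le2$.

Call a point \emph{bad} if $j_t(x)<\rho/4$. Since $\E j_t(x)\ge\rho/2$, Lemma~\ref{lem:meet} shows that a separated set $A$ is entirely bad with probability at most $e^{-\rho|A|/64}$.

Order the $r$ points in \eqref{eq:hyp} by time, and split them by rank modulo $D$ into $D$ separated classes. If a class has $r'$ points, of which $b'$ are bad, then
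\[
\E e^{D\chi b'}=\sum_{A}(e^{D\chi}-1)^{|A|}\Pr(A\text{ is entirely bad})
\le\exp\big(r'D\chi\, e^{D\chi-\rho/64}\big)\le e^{128r'D\chi/\rho}.
\]
The sum is over subsets of the class, and the last step uses $D\chi\le3\rho\chi M(T)\le\rho/128$. By H\"older's inequality, the total number $b$ of bad points satisfies $\E e^{\chi b}\le e^{128r\chi/\rho}$.

Every other point contributes at most $4\chi/\rho$ to the exponent in \eqref{eq:hyp}. Since $\chi/\rho\le1/4000$, we have $e^{132\chi/\rho}\le1+200\chi/\rho$. So \eqref{eq:hyp} holds with $\zeta=200\chi/\rho$ and with $\mathcal G$ the sure event. Now $\zeta T/m\le\zeta G(T)\le1/20$, and Lemma~\ref{lem:second} bounds the success probability by $\frac12+\frac1{2\sqrt{19}}<\frac23$. \qed

\subsection{The lower bounds of Theorem \ref{thm:torus}}

For $d\ge3$, \eqref{eq:green} gives $M(T)=O(1/\rho+T/n)$, and Theorem~\ref{thm:lower} applies.

In any dimension, an agent that starts more than $2T$ away from the source is not influenced by it within $T$ rounds. So convergence needs $\Omega(N)$ rounds. This settles $d=1$. It also settles $d=2$ with $\alpha\le1/2$, since then $N=n^{1/2-o(1)}$.

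Now let $d=2$, $\alpha>1/2$, $\eps<1/4$ and $T=\lfloor n^{\alpha^*-\eps}\rfloor$. By \eqref{eq:green}, $\chi M(T)\le1/\alpha+o(1)$, so Theorem~\ref{thm:lower} covers $\alpha\ge5000$. In the remaining range $\rho=\Theta(\lambda)$, $T=o(m)$, and $D=\lceil 2G(T)\rceil=O(\lambda)$.

This time call a point bad if $j_t(x)<(1-\eps/2)\rho$. By Lemma~\ref{lem:meet}, a set $A$ of points with distinct times is entirely bad with probability at most
\begin{equation}\label{eq:bad}
\exp\big(-\eps^2\rho|A|/(128H)\big).
\end{equation}
For a constant $K\ge2$, any $K$ points with distinct times have $H=O(\log K)$ by \eqref{eq:heat}. Choose $K$ so large that \eqref{eq:bad} is at most $n^{-4}$ for all such sets. Let $\mathcal G$ be the event that no $K$ bad points with distinct times in $[1,T]$ lie within $D$ of each other in both time and space. There are at most $Tm(3D)^{3K}\le n^3$ candidate sets, so $\Pr(\mathcal G^c)\le1/n$.

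Take $r$ points of a trajectory, of which $b$ are bad. On $\mathcal G$, greedy selection in time order finds a separated set of at least $b/K$ bad points. Therefore
\[
\E[\one_{\mathcal G}e^{\chi b}]\le\sum_{A\text{ separated}}e^{\chi K|A|}\,e^{-\eps^2\rho|A|/256}\le\big(1+n^{-\Omega(1)}\big)^r.
\]
So \eqref{eq:hyp} holds with $\zeta=(1+o(1))\chi/((1-\eps/2)\rho)$. By \eqref{eq:green},
\[
\zeta G(T)\le(1+o(1))\frac{\alpha^*-\eps}{\alpha(1-\eps/2)}\le(1+o(1))\frac{1-\eps}{1-\eps/2},
\]
which is bounded away from $1$. Also $\zeta T/m=O(T/n)=o(1)$. By Lemma~\ref{lem:second}, the success probability is $\frac12+o(1)$. \qed

\section{The upper bound for general mobility}\label{sec:general}

This section proves Theorem~\ref{thm:upper}. Since $\tau(y)\le ny$, that theorem also gives the bound $n\cdot\mathrm{polylog}\,n$ on every torus with $d\ge2$.

\subsection{The protocol}

Let $\tau=\tau(\lambda^{30})$, $G=G(\tau)$ and $M=M(\tau)\ge\lambda^{30}$. We have $G\le2+\sum_L2L\,g(2L)$, where $L$ ranges over the powers of two up to $\tau/2$. So we can fix $L\le\tau/2$ with
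\begin{equation}\label{eq:scale}
L\,g(2L)=\Omega(G/\lambda),\qquad\text{and hence}\qquad L=\Omega(M/\lambda).
\end{equation}
Put $b=\lambda^6(M+\sqrt L)$. The protocol repeats the following phase $\Theta(\lambda^{27})$ times.
\begin{enumerate}
\item Each unalarmed agent becomes a \emph{speaker} or a \emph{listener} by a fair coin.
\item For $L$ rounds, alarmed agents show $\on$ and the others show $\off$. Each speaker $u$ computes the sum $z_u$ of its scores.
\item For $L$ rounds, speakers display $z_u/b$, listeners display $0$, and alarmed agents display $1$. Each listener $w$ then computes $W_w$, which is $b$ times the sum of its readings. It becomes alarmed if $W_w\ge LM/\lambda^6$.
\item Everybody waits $\lceil4\log_2n\rceil\tmix$ rounds.
\end{enumerate}
Because of the last step, we may assume that each phase starts from fresh independent uniform positions. This costs $n^{-3}$ in total variation per phase.

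\subsection{Proof of Theorem \ref{thm:upper}}

\begin{lemma}\label{lem:phase}
If nobody is alarmed at the start of a phase, then w.o.p.\ nobody becomes alarmed in it. If $\sigma$ is alarmed and $w$ is not, then, conditionally on $X_w(L)=X_\sigma(L)$, agent $w$ becomes alarmed with probability $\Omega(\lambda^{-10})$.
\end{lemma}

\begin{proof}
Additional alarmed agents make all scores and readings stochastically larger. For the second claim we may thus assume that only $\sigma$ is alarmed. We also condition on $w$ being a listener. The conditioning has probability $1/(2m)$, so it preserves overwhelming probabilities.

Let $c_{uv}=\sum_{t=1}^L\one[X_u(t)=X_v(t)]/k_t(X_u(t))$, and define $c'_{uv}$ in the same way over rounds $L+1,\dots,2L$. Both matrices have row sums $L$. W.o.p.\ every occupied site holds between $\rho/\lambda^3$ and $\rho\lambda^2$ agents, and any two agents meet at most $G\lambda^2$ times. Then $c_{uv},c'_{uv}\le M\lambda^5$ for $u\ne v$.

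Given such trajectories, w.o.p.\ $z_u=\chi c_{u\sigma}+O(\lambda\sqrt L)$, so no speaker clips. Hence
\[
W_w=\chi J+b\,c'_{w\sigma}+F,\qquad J=\sum_{u\text{ speaker}}c'_{wu}c_{u\sigma}\le LM\lambda^5,
\]
where $F$ collects the centered scores and the reading errors. Azuma's inequality and \eqref{eq:scale} give, w.o.p.,
\[
|F|=O\Big(\lambda\sqrt{L\cdot LM\lambda^5}+\lambda b\sqrt L\Big)=O(\lambda^8L\sqrt M)=o(LM/\lambda^6).
\]
If nobody is alarmed then $W_w=F$, which proves the first claim.

Under the conditioning, the trajectory that follows $\sigma$ until time $L$ and $w$ afterwards is a stationary walk. So for $s\le L<t\le2L$, a third agent meets $\sigma$ at time $s$ and $w$ at time $t$ with probability $g(t-s)/m\ge g(2L)/m$. It follows that
\[
\E J\ge\frac{n-2}{2m}\cdot\frac{L^2g(2L)}{(\rho\lambda^2)^2}-o(1)=\Omega(LM/\lambda^5).
\]
By the reverse Markov inequality, $J=\Omega(LM/\lambda^5)$ with probability $\Omega(\lambda^{-10})$.
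\end{proof}

The lemma proves correctness for opinion $0$. For opinion $1$, suppose that $I$ agents are alarmed, where $1\le I<n$. Let $\Delta$ count the agents that share a site with one of them at time $L$ and become alarmed in the phase. W.o.p.\ no site holds more than $\lambda^2\max\{1,I/m\}$ alarmed agents. Summing Lemma~\ref{lem:phase} over $\sigma$ and $w$, and dividing by this multiplicity, gives
\[
\E\Delta=\Omega(\lambda^{-12})\,(n-I)\min\{1,I/m\}.
\]
Also $\Delta\le\min\{n-I,\ I\rho\lambda^2\}$ w.o.p. Apply the reverse Markov inequality, separately for $I\le n/2$ and $I>n/2$. In both cases
\[
\Delta=\Omega(\lambda^{-12})\min\{I,n-I\}
\]
with probability $\Omega(\lambda^{-14})$. After $O(\lambda^{13})$ such phases everybody is alarmed, and w.o.p.\ this happens within $O(\lambda^{27})$ phases. \qed

\section{The upper bound in the plane}\label{sec:plane}

\begin{proposition}\label{prop:plane}
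Let $d=2$, fix $\gamma\in(0,1/100)$, and suppose that $\alpha\le1-30\gamma$. For large $n$ there is a protocol that completes in $O(n^{\max\{\alpha,1/2\}+25\gamma})$ rounds.
\end{proposition}

For $\alpha>1-30\gamma$, Theorem~\ref{thm:upper} gives time $n^{\alpha^*+31\gamma}$. Since $\gamma$ is arbitrary, the proposition completes the proof of Theorem~\ref{thm:torus}. Throughout this section $\rho=O(\lambda)$, and constants may depend on $\gamma$ and $P$.

\subsection{The protocol}

Let $\Gamma$ and $L$ be the powers of two with $n^\gamma\le\Gamma<2n^\gamma$ and $n^\alpha\Gamma^{21}\le L<2n^\alpha\Gamma^{21}$. Let $R=2\Gamma^3L=O(n^{1-6\gamma})$. Two further parameters, $q=O(\log\lambda)$ and $\nu\ge1$, are fixed in Section~\ref{sec:env}.

Each non-source agent becomes a \emph{relay} with probability $1/\Gamma$, and a \emph{sensor} otherwise. The population then repeats $\Gamma$ times an \emph{attempt} of $R$ rounds followed by a \emph{flooding stage}. An attempt tries to create a dense cluster of alarmed agents, and the flooding stage (Section~\ref{sec:flood}) spreads the alarm from such a cluster. We number the rounds of an attempt $1,\dots,R$.

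\paragraph{Links.}
The \emph{blocks} of scale $\ell$ are the intervals $(i\ell,(i+1)\ell]$ within the attempt. A \emph{link} is a pair $(I,J)$ of blocks of the same scale whose indices $i,j$ satisfy $\Gamma<j-i<2\Gamma$. If $s\in I$ and $t\in J$, then $\Gamma\ell<t-s<2\Gamma\ell$.

There are $q+1$ \emph{levels}. Each of the levels $1,\dots,q$ uses all links whose scale is a power of two in $[\Gamma^{20},L)$. Level $q+1$ uses the links of scale $\Gamma^2L$ in which $J$ is the last block of the attempt. At each level, a pair $(s,t)$ belongs to at most one link.

\paragraph{Schedule.}
Reserve one residue modulo $\Gamma^2$ for each combination of a level, a scale, an offset $j-i$ and a direction (upload or download). This uses $O(q\lambda\Gamma)=o(\Gamma^2)$ residues. Each residue has $h=\ell/\Gamma^2$ rounds in every block of scale $\ell$.

The remaining rounds are \emph{listening rounds}. In them the source shows $\on$ if the correct opinion is $1$, and all other displays are $\off$. We write $\xi_u(s)$ for the score of sensor $u$ in listening round $s$. In reserved rounds, agents display the number $0$ unless told otherwise.

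\paragraph{Transfers.}
A \emph{transfer} along a link $(I,J)$ of scale $\ell$ takes an input $z_u$ from each sensor $u$ and has two steps.
\begin{itemize}
\item \emph{Upload}, in its $h$ rounds of the block after $I$. Each sensor $u$ displays $z_u/(\Gamma\sqrt\ell)$. Each relay $v$ computes the sum $y_v$ of its readings.
\item \emph{Download}, in its $h$ rounds of the block before $J$. Each relay $v$ displays $y_v/\sqrt\ell$. Each sensor outputs the sum of its readings multiplied by $\rho\Gamma^2\ell/h^2$.
\end{itemize}

\paragraph{Weights and alarms.}
Let $Z^0_u(s)=1$. At level $i$, the input to the transfer along $(I,J)$ is
\[
z_u=\sum_{s\in I\text{ listening}}Z_u^{i-1}(s)\,\xi_u(s).
\]
The weight $Z_w^i(t)$ is the sum of the outputs at $w$ of all level-$i$ transfers with $t\in J$. Sensor $w$ knows it before round $t$. At the end of the attempt, $w$ becomes alarmed if
\[
W_w:=Z_w^{q+1}(R)\ \ge\ \lambda^2\nu^{q/2}.
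\]

\subsection{The relays apply the heat kernel}\label{sec:env}

Consider one transfer. Let $c_{vu}$ be the sum of $\one[X_v(t)=X_u(t)]/k_t(X_u(t))$ over its upload rounds, and let $c'_{wv}$ be the corresponding sum over its download rounds. If nobody clips, the output at $w$ is $\sum_uA_{wu}z_u$ plus a linear combination of reading errors, where
\[
A_{wu}=\frac{\rho\Gamma}{h^2}\sum_{v\text{ relay}}c'_{wv}c_{vu}\ \ge 0.
\]
Write $s\to t$ if $s$ is a listening round and $(s,t)$ belongs to a link of the level in question. Let $A^{s,t}$ be the matrix of that link. In the absence of clipping,
\begin{equation}\label{eq:rec}
Z^i_w(t)=\sum_{s\to t}\ \sum_{u\text{ sensor}}A^{s,t}_{wu}\,Z^{i-1}_u(s)\,\xi_u(s)+E^i_w(t),
\end{equation}
where $E_w^i(t)$ collects the reading errors.

For the analysis we \emph{define} $Z,z,y$ by these linear formulas, driven by the actual scores and reading errors. If all the resulting numbers to be displayed lie in $[-1,1]$, then by induction on time they are the values that the agents compute. Lemma~\ref{lem:amp} shows that this holds w.o.p. In any case these variables are bounded by $n^{O(q)}=e^{o(\lambda^2)}$. So events of probability $e^{-\Omega(\lambda^2)}$ contribute $o(1)$ to the expectations below.

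The \emph{environment} consists of the roles and trajectories of the non-source agents. Let $k^\circ_t(x)$ be the number of sensors at $x$. Put
\[
K=\lceil5/\gamma\rceil+1,\qquad \theta=\frac{\rho}{\rho+K+1}=\Omega(1),\qquad \varphi_t(x)=\frac{k_t^\circ(x)}{k_t^\circ(x)+K}.
\]

\begin{lemma}\label{lem:env}
With probability $1-O(n^{-2})$ the environment is \emph{good}, meaning that the following hold uniformly in all attempts and for every trajectory of the source.
\begin{enumerate}
\item[(a)] Always $k_t(x)\le\lambda^4$ and $k_t(x)\le k_t^\circ(x)+K$. Two non-source agents meet at most $\lambda^4$ times in an attempt, and none moves more than $\lambda\sqrt r$ in $r$ rounds.
\item[(b)] If $\Gamma^{20}\le r\le R$ and $f$ is $p_r(x,\cdot)$ or $p_r(x,\cdot)^2$, then for all $t$,
\[
\sum_yf(y)k_t^\circ(y)=(1+o(1))\,\rho\sum_yf(y),\qquad\sum_yf(y)\varphi_t(y)\ge(1-o(1))\,\theta\sum_yf(y).
\]
\item[(c)] Let $s\to t$, $r=t-s$, $x=X_u(s)$ and $y=X_w(t)$. Then $A^{s,t}_{wu}=0$ if $|x-y|>2\lambda\sqrt r$, and
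\[
(1-o(1))\,\theta^2p_r(x,y)-\frac{\Gamma^{-1/3}}r\ \le\ A^{s,t}_{wu}\ \le\ (1+o(1))\,p_r(x,y)+\frac{\Gamma^{-1/3}}r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A given site holds $K$ or more relays in a given round with probability at most $(\rho/\Gamma)^K\le n^{-4}$, and the protocol has at most $n$ rounds. The other claims hold w.o.p.\ by Chernoff bounds and Lemma~\ref{lem:meet}. From now on fix the roles. W.o.p.\ there are $(1+o(1))n/\Gamma$ relays and $n^\circ=(1-o(1))n$ sensors.

(b) Let $U\sim\mathrm{Bin}(n^\circ-1,1/m)$. A direct computation and Jensen's inequality give
\begin{equation}\label{eq:bin}
\E\frac1{U+1}\le\frac m{n^\circ}=\frac{1+o(1)}\rho,\qquad\E\frac1{U+1+K}\ge\frac\theta\rho .
\end{equation}
Thus $\E\varphi_t(y)=\frac{n^\circ}m\E\frac1{U+1+K}\ge(1-o(1))\theta$, and both sums have the right expectations. Adding a sensor $X$ changes either sum by at most $f(X(t))=O(\frac1r\sum_y f(y))$. By Lemma~\ref{lem:conc}, the deviations are $o(\sum_y f(y))$ w.o.p.

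(c) If $A^{s,t}_{wu}>0$, some relay meets $u$ within $2\ell$ rounds after $s$, and meets $w$ within $2\ell$ rounds before $t$. The first claim then follows from (a).

By (a), $A^{s,t}_{wu}$ lies between the two quantities obtained by replacing every $k$ in its definition with $k^\circ+j$, for $j=K$ and $j=0$. These do not involve the source, and their denominators do not involve the relays. Let
\[
F_u=\sum_{s'\text{ upload}}\frac1{k^\circ_{s'}(X_u(s'))+j},
\]
and let $F'_w$ be the analogous sum for $w$ over the download rounds. Given $X_u$, adding a sensor changes $F_u$ by at most the number of its meetings with $u$ in the upload rounds. Lemma~\ref{lem:conc} with $b=\lambda^4$ and $\mu=\rho h$, together with \eqref{eq:bin}, gives w.o.p.
\[
(1-o(1))\,\theta h/\rho\le F_u\le(1+o(1))\,h/\rho .
\]
The same holds for $F'_w$.

Now fix the sensors' trajectories. A given relay meets $u$ in upload round $s'$ and $w$ in download round $t'$ with probability $\frac1mp_{t'-s'}(X_u(s'),X_w(t'))$. By \eqref{eq:heat} and (a),
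\[
p_{t'-s'}(X_u(s'),X_w(t'))=p_r(x,y)+O\big(\lambda\Gamma^{-1/2}/r\big).
\]
So the modified $A^{s,t}_{wu}$ has expectation
\[
(1+o(1))\,\frac{\rho^2F_uF'_w}{h^2}\,\Big(p_r(x,y)+O\big(\lambda\Gamma^{-1/2}/r\big)\Big).
\]
Each relay contributes at most $\lambda^8$ to the modified sum $\sum_vc'_{wv}c_{vu}$ w.o.p., and this sum has mean $O(\rho h^2/(\Gamma r))\le h$. By Lemma~\ref{lem:conc} it deviates by $O(\lambda^{10}\sqrt h)$. Since $r\le2\Gamma^3h$ and $h\ge\Gamma^{18}$, multiplying by $\rho\Gamma/h^2$ leaves a deviation of $o(\Gamma^{-1}/r)$.
\end{proof}

Fix a good environment. Let $\underline A_r(x,y)$ be the positive part of the lower bound in (c). A ball of radius $2\lambda\sqrt r$ holds $O(\lambda^6r)$ agents, and $p_r(x,\cdot)$ has mass $e^{-\Omega(\lambda^2)}$ outside the one centered at $x$. So the terms $\Gamma^{-1/3}/r$ are negligible in the following consequences of (b) and (c), where $r=t-s$:
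\begin{gather}
\sum_u(A^{s,t}_{wu})^2\le(1+o(1))\,\rho\, g(r),\qquad A^{s,t}_{wu}=O(1/r),\qquad\sum_wA^{s,t}_{wu}=\Omega(1),\label{eq:l2}\\
\sum_yp_r(x,y)\,\underline A_r(x,y)\,\varphi_t(y)\ge(1-o(1))\,\theta^3g(r).\label{eq:gain}
\end{gather}

The reading errors are small. In the output of one transfer, their squared coefficients sum to
\[
\Big(\frac{\rho\Gamma^2\ell}{h^2}\Big)^2\Big(h+\frac h\ell\sum_v(c'_{wv})^2\Big)=O\Big(\frac{\rho^2\Gamma^{10}}{\ell}\Big)=O(\lambda^2\Gamma^{-10}),
\]
because $\sum_v(c'_{wv})^2\le\lambda^4h$. Each $E^i_w(t)$ involves $O(\lambda\Gamma)$ transfers, which use disjoint rounds. In one round it involves at most $K$ errors from any one site. Hence $E_w^i(t)$ is a sum of martingale differences with total conditional variance $o(1)$, and it is $o(1)$ w.o.p.\ by Azuma's inequality.

\paragraph{The gain per level.}
Let
\[
\widehat G=\frac{\ln(L/\Gamma^{20})}{2\pi}\ \ge\ \frac\rho\chi+\frac{\gamma\lambda}{2\pi}.
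\]
The inequality is where the value of $\alpha$ is used. At levels $1,\dots,q$ we have $\sum_{s\to t}g(t-s)\le(1+o(1))\widehat G$ for every $t$. Conversely, fix a listening round $s\le R/2$. The sum of $g(t-s)$ over listening rounds $t$ with $s\to t$ is $(1-o(1))\widehat G$, since each scale contributes $(1-o(1))\frac{\ln2}{2\pi}$.

Set
\[
\mu=(1-\eps_n)\,\chi\theta^3\widehat G,\qquad\nu=(1+\eps_n)\,\chi\rho\,\widehat G,
\]
where $\eps_n\to0$ slowly enough to absorb the $o(1)$ terms. We will see that a level multiplies the mean signal by at least $\mu$, and the variance in the absence of a signal by at most $\nu$. Both numbers exceed $1$. Since $\rho\theta^{-6}=\rho+O(1)$ and $\rho=O(\lambda)$,
\[
\frac{\mu^2}\nu\ge(1-o(1))\,\frac{\rho+\chi\gamma\lambda/(2\pi)}{\rho+O(1)}\ge1+\Omega(1).
\]
We can therefore fix $q=O(\log\lambda)$ such that
\begin{equation}\label{eq:q}
\mu^q\ge\lambda^9\nu^{q/2}.
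\end{equation}

\subsection{Analysis of an attempt}

We keep a good environment fixed and condition on everything before the attempt, including the starting position $S_0$ of the source. Call the source's trajectory \emph{typical} if, during the attempt, it stays within $\lambda\sqrt R$ of $S_0$ and meets each other agent at most $\lambda^4$ times. It is typical w.o.p.

Given all trajectories, the scores $\xi_u(s)$ are independent of each other and of earlier rounds. For opinion $0$ they have mean $0$ and variance $\chi$. For opinion $1$,
\begin{equation}\label{eq:mean}
\E\,\xi_u(s)=\chi\,\one[X_u(s)=S_s]/k_s(S_s),
\end{equation}
and in each round these means sum to at most $\chi$. Put $B=\lambda^{3(q+1)}=n^{o(1)}$.

\begin{lemma}\label{lem:amp}
For either opinion and any typical trajectory of the source, w.o.p.\ $|Z^i_w(t)|\le\lambda^{3i}$ for all $i,w,t$, and nobody clips.
\end{lemma}

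\begin{proof}
We use induction on $i$. Truncating $Z^{i-1}$ at $\pm\lambda^{3(i-1)}$ keeps it predictable and w.o.p.\ changes nothing. In \eqref{eq:rec}, split each score into its mean and a centered part. By \eqref{eq:l2} and \eqref{eq:mean}, the means contribute at most
\[
\lambda^{3(i-1)}\sum_{r\le R}O(1/r)=O(\lambda^{3i-2}).
\]
Since $\sum_{s,u}(A_{wu}^{s,t})^2=O(\rho\lambda)=O(\lambda^2)$, Azuma's inequality bounds the centered part by $O(\lambda^{3i-1})$ w.o.p. The reading errors add $o(1)$. This proves the first claim.

The same splitting gives $|z_u|=O(B\lambda^4+B\lambda\sqrt\ell)\le\Gamma\sqrt\ell$. For a relay $v$ we have $c_{vu}\le\lambda^4$ and $\sum_uc_{vu}\le h$, so it also gives
\[
\Big|\sum_uc_{vu}z_u\Big|=O\big(B\lambda^4\ell+B\lambda^3\sqrt{h\ell}\big)=n^{o(1)}\ell .
\]
Hence $|y_v|\le n^{o(1)}\sqrt\ell/\Gamma+O(\lambda\sqrt h)\le\sqrt\ell$ w.o.p.
\end{proof}

\begin{lemma}\label{lem:null}
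If the correct opinion is $0$, then w.o.p.\ the attempt raises no alarm.
\end{lemma}

\begin{proof}
Fix a typical trajectory of the source, and let $\mathcal F_t$ be the history up to round $t$. We claim that for $i\le q$,
\begin{equation}\label{eq:var}
\E[Z_w^i(t)^2\mid\mathcal F_{t_0}]\le\nu^i\qquad\text{whenever }0\le t_0\le\max\{0,\ t-i\Gamma L\}.
\end{equation}
Indeed, the terms of \eqref{eq:rec} are orthogonal martingale increments from rounds after $t-\Gamma L$. By induction and \eqref{eq:l2}, the conditional second moment is at most $(1+o(1))\chi\rho\widehat G\nu^{i-1}+o(1)\le\nu^i$.

Write $W_w=\sum_jD_j+E_w^{q+1}(R)$, where $D_j$ is the contribution of the rounds $s$ in the $j$th block of scale $\Gamma^2L$. The squared coefficients $(A^{s,R}_{wu})^2$ of one block sum to $O(\rho/\Gamma)$. By Lemma~\ref{lem:amp} and Azuma's inequality, w.o.p.
\[
|D_j|=O\big(\lambda B\sqrt{\rho/\Gamma}\big)\le\lambda^{-2}.
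\]
A block is longer than $q\Gamma L$. So by \eqref{eq:var}, given the history up to the end of block $j-2$, the variable $D_j$ has mean zero and variance $O(\nu^q\rho/\Gamma)$. Apply \eqref{eq:freedman} separately to the even and the odd blocks. There are fewer than $\Gamma$ terms, so w.o.p.
\[
W_w\le O\big(\lambda\sqrt{\rho\nu^q}\big)<\lambda^2\nu^{q/2}.\qedhere
\]
\end{proof}

A \emph{cluster} is a square of side $\Gamma^2$ that contains at least $\Gamma^3$ alarmed agents.

\begin{lemma}\label{lem:ignite}
If the correct opinion is $1$, the attempt ends with a cluster with probability at least $n^{-o(1)}$.
\end{lemma}

\begin{proof}
Take expectations in \eqref{eq:rec} given $S$. The reading errors vanish, and $\xi_u(s)$ is independent of $Z_u^{i-1}(s)$. By \eqref{eq:mean},
\[
\E[Z_w^i(t)\mid S]=\sum_{s\to t}\ \sum_{u\text{ sensor at }S_s}\frac{\chi A^{s,t}_{wu}}{k_s(S_s)}\,\E[Z_u^{i-1}(s)\mid S].
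\]
All terms are nonnegative, and the sensors form at least a fraction $\varphi_s(S_s)$ of the agents at $S_s$. Unrolling the recursion, and using $\sum_wA^{s,R}_{wu}=\Omega(1)$ at level $q+1$, we get
\[
\E\Big[\sum_wW_w\Bigm|S\Big]\ge\Omega(1)\sum_{s_0\to\dots\to s_q}\varphi_{s_0}(S_{s_0})\prod_{i=1}^q\chi\,\underline A_{s_i-s_{i-1}}(S_{s_{i-1}},S_{s_i})\,\varphi_{s_i}(S_{s_i}).
\]
Here we keep only chains of listening rounds with $R/8\le s_0\le R/4$. For these $s_q\le R/3$, so $s_q\to R$ at level $q+1$.

Now average over $S$ using the Markov property, summing out $s_q,s_{q-1},\dots,s_1$ in turn. By \eqref{eq:gain}, each step yields a factor of at least $\mu$, whatever the preceding point is. By Lemma~\ref{lem:env}(b), the remaining sum over $s_0$ is $\Omega(R)$. Thus
\[
\E\sum_wW_w=\Omega(R\mu^q).
\]

Let $\mathcal W$ be the set of sensors that end the attempt within $3\lambda\sqrt R$ of $S_0$, so that $|\mathcal W|=O(\lambda^6R)$. If $S$ is typical and $w\notin\mathcal W$, then $\E[W_w\mid S]=0$ by Lemma~\ref{lem:env}(c). So the sum over $\mathcal W$ alone has expectation $\Omega(R\mu^q)$.

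The sensors of $\mathcal W$ that stay below the threshold contribute at most $O(\lambda^8R\nu^{q/2})$ to this sum, which is $o(R\mu^q)$ by \eqref{eq:q}. Each of the others contributes at most $B$ w.o.p. Hence the expected number of sensors of $\mathcal W$ that reach the threshold is $\Omega(R/B)$. By the reverse Markov inequality, their number is $\Omega(R/B)$ with probability $\Omega(1/(B\lambda^6))$.

These sensors lie in $O(\lambda^2R/\Gamma^4)$ squares of side $\Gamma^2$. One of the squares then holds $\Omega(\Gamma^4/(B\lambda^2))\ge\Gamma^3$ of them.
\end{proof}

\subsection{Flooding, and proof of Proposition \ref{prop:plane}}\label{sec:flood}

A flooding stage has $\lceil N/\Gamma^2\rceil$ \emph{epochs}. An epoch consists of $\Gamma^4$ idle rounds followed by $\lfloor\Gamma^4/\lambda^2\rfloor$ active rounds. In the active rounds, alarmed agents show $\on$ and the others show $\off$. At the end of the epoch, an agent becomes alarmed if its scores in the active rounds sum to at least $\Gamma^{5/2}$. In the next lemma we do not condition on the environment.

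\begin{lemma}\label{lem:flood}
W.o.p.\ every flooding stage that starts with no alarmed agent ends with none, and every flooding stage that starts with a cluster ends with all agents alarmed.
\end{lemma}

\begin{proof}
Given the trajectories and the past, a sum of scores is w.o.p.\ within $O(\Gamma^2)$ of its mean. This proves the first claim.

Condition on the configuration at the start of an epoch, and let $Q$ be a cluster. Let $Q^+$ be the union of $Q$ and its eight neighboring translates. Condition also on the trajectory of an unalarmed agent $w$ that ends the epoch in $Q^+$. We may assume that $w$ moves at most $\Gamma^2$ during the active rounds, since w.o.p.\ all agents do.

In each active round, each alarmed agent from $Q$ meets $w$ with probability $\Omega(\Gamma^{-4})$. By Lemma~\ref{lem:meet}, w.o.p.\ there are $\Omega(\Gamma^3/\lambda^2)$ such meetings in total. W.o.p.\ no site ever holds more than $\lambda^4$ agents, so each meeting adds at least $\chi/\lambda^4$ to the mean of the sum of $w$. Thus $w$ becomes alarmed.

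W.o.p.\ every square of side $\Gamma^2$ always holds at least $\Gamma^4/2$ agents. So all nine squares of $Q^+$ are clusters at the end of the epoch, and the second claim follows by induction on the epochs.
\end{proof}

If the correct opinion is $0$, Lemmas~\ref{lem:env}, \ref{lem:null} and~\ref{lem:flood} show that with probability $1-O(n^{-2})$ nobody is ever alarmed.

Suppose that it is $1$. In a good environment, Lemma~\ref{lem:ignite} applies to each attempt conditionally on the earlier ones. So all $\Gamma$ attempts fail to produce a cluster with probability at most $(1-n^{-o(1)})^\Gamma=O(n^{-2})$. By Lemma~\ref{lem:flood} and a union bound, all agents end up alarmed with probability $1-O(n^{-2})$.

The number of rounds is $\Gamma\,(R+O(N\Gamma^2))=O(n^{\max\{\alpha,1/2\}+25\gamma})$. This proves Proposition~\ref{prop:plane}, and with it Theorem~\ref{thm:torus}. \qed

\end{document}
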